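\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The Price of Monotonicity in the Assignment Problem\\ with Uncertain Priorities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the assignment problem with uncertain priorities, $n$ items go to $n$ agents with strict preferences, and the agents' priority is an arbitrary distribution over rankings. Shen, Wang, Zhu, Fain, and Munagala gave two algorithms for this problem that are ordinally efficient (OE) and stochastically envy-free (SEF). We ask how much of their guarantees can be kept if a rule must also be \emph{monotone}: raising an agent's priority should not hurt her. Both algorithms fail this test.

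Our main result is that a monotone rule satisfying OE and SEF can be forced to disregard arbitrarily strong evidence about priority. Take any priority under which each applicant can be first and can be last, and any group of applicants. For suitable preferences, and with enough further agents ranked below all applicants, the group's expected number of the most desired items exceeds its per-capita share by at most one. We also show that the best approximation of ranked proportionality by such rules is $\Theta(1/n)$, an order attained by ignoring the priority altogether. Even without efficiency, SEF and exact ranked proportionality force instances in which raising an agent lowers her chance of her favorite item from $1$ to arbitrarily close to $0$. Comparisons that hold with certainty, however, can be respected. We give a monotone algorithm, Best-Rank Eating, that satisfies OE and SEF and under which no agent envies one who is certainly behind her.
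\end{abstract}

\section{Introduction}

Suppose an admissions office is unsure how to rank its applicants, and records its beliefs as a distribution over rankings. It then learns that one applicant's score was biased against her. It moves her up in some of the rankings, leaves the relative order of all other applicants alone, and runs its assignment algorithm again. She would reasonably expect that the correction cannot cost her a seat. For a known priority this requirement is classical: Balinski and S\"onmez~\cite{BS99} call it \emph{respecting improvements}, and serial dictatorship satisfies it. We call its version for uncertain priorities \emph{monotonicity} (MON).

Shen et al.~\cite{SWZFM23} proposed the assignment problem with uncertain priorities with such corrections in mind. Their main fairness notion is stochastic envy-freeness (SEF), under which an agent does not envy anyone whose rank is stochastically no better than her own. They combine it with ordinal efficiency (OE). These two properties can be met without looking at the priority, by the probabilistic serial rule (PS)~\cite{BM01}. Each of their two algorithms therefore carries a third guarantee that ties the outcome to the priority. Cycle Elimination (CE) satisfies 1-LEF, a weak form of likelihood envy-freeness (LEF): nobody envies an agent who is certainly behind her. Unit-Time Eating (UTE) satisfies ranked proportionality (PROP): an agent gets one of her top $k$ items at least as often as she is ranked in the top $k$.

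Neither algorithm is monotone. We show that the guarantees of CE can be obtained by a different, monotone algorithm, whereas those of UTE cannot be approximated within any constant factor.

\subsection{Contributions}

We work with $n$ agents, $n$ items, and strict preferences. As in~\cite{SWZFM23}, a rule must meet its guarantees for every distribution over rankings. Our impossibility results, in Section~\ref{sec:impossible}, use only a weak consequence of MON that we call top-MON: an agent who gets her favorite item with certainty still does so after being promoted.

\paragraph{A noisy priority can be worth at most one item.} Let $L$ applicants compete for $k$ items that all of them like best. Take any priority under which each applicant is first with positive probability and last with positive probability, and any group $I$ of applicants. We add sufficiently many \emph{bystanders}, who are ranked below all applicants and like the $k$ items least. Theorem~\ref{thm:one} gives preferences for which every rule satisfying OE, SEF, and top-MON awards $I$ at most $k|I|/L+1$ of these items in expectation. This holds however likely it is that the members of $I$ precede everyone else. The number of bystanders depends on $L$ and on the smallest of the probabilities above.

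\paragraph{A tight bound for proportionality.} For constant $\varepsilon>0$ and any such rule, an agent who is first with probability at least $1-\varepsilon$ may get one of her top two items with probability only $O(1/n)$ (Theorem~\ref{thm:cyclic}). It follows that, for $n\ge4$, the best approximation of PROP compatible with OE, SEF, and MON lies between $1/n$ and $16/n$. The value $1/n$ is achieved by PS.

\paragraph{The harm can be almost total.} For every $q\ge 2$ there is an instance in which, under any rule satisfying SEF and PROP, moving one agent to first place with probability $1/q$ lowers her chance of her favorite item from $1$ to at most $2/q$ (Theorem~\ref{thm:harm}). This needs no efficiency assumption, and it applies to UTE.

\paragraph{Certain comparisons can be respected.} In Section~\ref{sec:algorithm} we present Best-Rank Eating (BRE), which satisfies OE, SEF, 1-LEF, and MON (Theorem~\ref{thm:bre}). It uses only the support of the priority. The first two results limit what any rule with these properties can gain, in the worst case, by also using the probabilities.

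\medskip
Table~\ref{tab:summary} compares the algorithms. Together with~\cite{SWZFM23}, our results decide which subsets of the five earlier properties are compatible with MON, with the single exception of $\{\text{OE},\text{PROP}\}$ (Corollary~\ref{cor:class}).

\begin{table}[htbp]
\centering
\begin{tabular}{|l||c|c|c|c|c||c|}
\hline
Algorithm & OE & SEF & LEF & 1-LEF & PROP & MON\\
\hline\hline
Random serial dictatorship (RSD) & & & \checkmark & \checkmark & \checkmark & \checkmark\\
PS & \checkmark & \checkmark & & & & \checkmark\\
UTE & \checkmark & \checkmark & & & \checkmark & \\
CE & \checkmark & \checkmark & & \checkmark & & \\
\hline
BRE (new) & \checkmark & \checkmark & & \checkmark & & \checkmark\\
\hline
\end{tabular}
\caption{Properties guaranteed by each algorithm.}
\label{tab:summary}
\end{table}

\subsection{Related Work}

\paragraph{Random assignment with priorities.} Ordinal efficiency and eating algorithms are due to Bogomolnaia and Moulin~\cite{BM01}. The closest work to ours is~\cite{SWZFM23}, whose model and fairness notions we adopt. Afacan~\cite{A18} studies item-specific random priorities under a stability requirement, and Han~\cite{H24} studies ex-ante fairness under weak priorities. Singh, Kempe, and Joachims~\cite{SKJ21} treat uncertain merit in ranking. Recent work on decomposition envy-freeness~\cite{KSSY26,LHL26} concerns what is, in this model, LEF under the uniform priority. We know of no earlier result on the compatibility of SEF with monotonicity in the priority.

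\paragraph{Respecting improvements.} Our axiom adapts that of Balinski and S\"onmez~\cite{BS99}. Kojima~\cite{K12} shows that affirmative action can hurt its intended beneficiaries under any stable mechanism. His setting has school-specific priorities and policies aimed at a group. In ours all items share one priority and one agent is promoted at a time, so no conflict arises when the priority is known.

\paragraph{Positional comparisons.} It is well known in voting theory that positional comparisons between two candidates can be changed by inserting other candidates; see, for example, Tideman~\cite{T87} on clones. SEF rests on a positional comparison, and our constructions use this effect, along with Condorcet's cyclic rankings. The new ingredient is a preference profile in which the assignment cannot react to such insertions without hurting an inserted agent.

\section{Preliminaries}

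There are $n$ agents and $n$ items. Agent $i$ has a strict preference $\succ_i$ over the items. A \emph{top set} of $i$ consists of her $k$ most preferred items, for some $k\ge1$.

A \emph{ranking} $\sigma$ is a bijection from the agents to the positions $[n]$, with position $1$ the best. We also write a ranking as a list of agents from first to last. A \emph{random priority} $\Sigma$ is a distribution over rankings. Let
\[
F_i(p)=\Pr_{\sigma\sim\Sigma}[\sigma(i)\le p].
\]
Agent $i$ \emph{dominates} agent $j$ under $\Sigma$ if $F_i(p)\ge F_j(p)$ for all $p$. In particular, agents with the same rank distribution dominate each other.

A \emph{random assignment} $P$ is a doubly stochastic matrix whose entry $P_i(g)$ is the probability that agent $i$ gets item $g$. By the Birkhoff--von Neumann theorem, it is induced by some lottery over matchings. For sets of agents $I$ and items $U$, we write $P_i(U)=\sum_{g\in U}P_i(g)$ and $P_I(U)=\sum_{i\in I}P_i(U)$. Agent $i$ \emph{holds} $g$ if $P_i(g)>0$. A \emph{rule} maps each preference profile and random priority to a random assignment.

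\section{Desiderata}

\subsection{Efficiency and Fairness}

We recall the properties studied in~\cite{SWZFM23}, adding an approximation parameter to the last one. A rule has a property if its output has it on every input.

\begin{definition}
Given preferences and a random priority $\Sigma$, a random assignment $P$ satisfies
\begin{itemize}
\item \emph{OE} if no random assignment $Q\neq P$ has $Q_i(U)\ge P_i(U)$ for every agent $i$ and every top set $U$ of $i$;
\item \emph{SEF} if $P_i(U)\ge P_j(U)$ whenever $i$ dominates $j$ and $U$ is a top set of $i$;
\item \emph{LEF} if it is induced by a lottery over matchings $f$ with $\Pr[f(i)\succ_i f(j)]\ge\Pr[\sigma(i)<\sigma(j)]$ for all $i\neq j$;
\item \emph{1-LEF} if it is induced by a lottery meeting that inequality for all pairs with $\Pr[\sigma(i)<\sigma(j)]=1$;
\item \emph{$\alpha$-PROP} if $P_i(U)\ge\alpha F_i(|U|)$ for every agent $i$ and every top set $U$ of $i$. The case $\alpha=1$ is \emph{PROP}.
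\end{itemize}
\end{definition}

A \emph{trade} is a cycle of agents, each holding an item, in which every agent prefers the next agent's item to her own. An OE assignment admits no trade, because passing a small amount of probability around the cycle would improve every agent on it.

\subsection{Monotonicity}

\begin{definition}[Promotion]
A ranking $\sigma'$ \emph{promotes} agent $x$ relative to $\sigma$ if $\sigma'(x)\le\sigma(x)$ and the two rankings order the other agents identically. A random priority $\Sigma'$ promotes $x$ relative to $\Sigma$ if there is a coupling of $\sigma\sim\Sigma$ and $\sigma'\sim\Sigma'$ in which $\sigma'$ always promotes $x$ relative to $\sigma$.
\end{definition}

For instance, if rankings come from random scores, then adding a nonnegative correction to the score of $x$ promotes her.

\begin{definition}[MON and top-MON]
Fix any preferences, let $\Sigma'$ promote $x$ relative to $\Sigma$, and let $P$ and $P'$ be the outputs of a rule on $\Sigma$ and $\Sigma'$. The rule satisfies \emph{MON} if always $P'_x(U)\ge P_x(U)$ for every top set $U$ of $x$. It satisfies \emph{top-MON} if, for the favorite item $g$ of $x$, $P_x(g)=1$ always implies $P'_x(g)=1$.
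\end{definition}

MON implies top-MON. A violation of top-MON leaves the promoted agent strictly worse off under every utility function consistent with her preference.

RSD draws a ranking from $\Sigma$ and lets the agents choose in that order. It satisfies MON, since the agents choosing before $x$ after a promotion form an initial segment of those who chose before her originally. PS satisfies MON because it does not depend on $\Sigma$.

\subsection{An Example}

CE serves the agents in layers determined by the dominance relation, and runs PS within each layer. Consider three agents with preferences
\[
1:\ a\succ c\succ b,\qquad 2:\ a\succ b\succ c,\qquad 3:\ c\succ a\succ b.
\]
Let $\Sigma$ be $(1,2,3)$ with probability $\frac23$ and $(2,1,3)$ with probability $\frac13$. CE serves the agents one at a time in the order $1,2,3$, and agent $3$ gets $c$ with certainty.

Now promote agent $3$ so that $(1,2,3)$, $(3,1,2)$, and $(2,3,1)$ are equally likely. All rank distributions become uniform, so CE runs PS on all three agents. Item $a$ runs out at time $\frac12$, agent $1$ moves to $c$, and agent $3$ gets $c$ with probability only $\frac34$. Thus CE violates top-MON. The promotion erased the advantage of agent $1$ over agent $2$, and that advantage was what kept agent $1$ away from $c$.

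\section{Impossibility Results}
\label{sec:impossible}

We first turn the example into a tool that applies to every rule. Suppose a rule gives a group more than its share of the best items, and so keeps it away from items that other agents want. We promote those other agents one at a time. Monotonicity preserves the group's advantage at each step, until we reach a priority at which SEF forbids it.

\subsection{A Profile with Bystanders}

Let $I$ and $J$ be disjoint nonempty sets of \emph{applicants}. Put $s=|I|$ and $L=|I|+|J|$, and fix integers $1\le k<L$ and $R\ge0$. There are also $R$ \emph{bystanders} $z_1,\dots,z_R$, so $n=L+R$. Let
\[
h=\lfloor ks/L\rfloor+1
\]
be the least integer exceeding the per-capita share of $I$ in $k$ items. The items form four sets, with
\[
|A|=k,\qquad |B|=s-h,\qquad |C|=L-k-s+h,\qquad D=\{d_1,\dots,d_R\}.
\]
These sizes sum to $n$. They are nonnegative, since $ks/L<s$ gives $h\le s$, and $|C|>(L-k)(L-s)/L$. The profile $\Pi(I,J,k,R)$ is
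\begin{align*}
i\in I:&\quad A\succ B\succ D\succ C,\\
j\in J:&\quad A\succ C\succ B\succ D,\\
z_t:&\quad d_t\succ D\setminus\{d_t\}\succ C\succ B\succ A.
\end{align*}
The items within $D$ and $D\setminus\{d_t\}$ are ranked by increasing index. The orders within $A$, $B$, and $C$ are arbitrary.

\begin{lemma}
\label{lem:structure}
Let $P$ satisfy OE on $\Pi(I,J,k,R)$.
\begin{enumerate}
\item[(a)] No member of $J$ holds an item of $D$, and no bystander holds an item of $A$.
\item[(b)] $P_I(A)\ge h$ if and only if $P_i(A\cup B)=1$ for every $i\in I$.
\item[(c)] If $P_I(A)\ge h$, then $P_{z_t}(d_t)=1$ for every $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $|D|$ equals the number of bystanders, some applicant holds an item of $D$ if and only if some bystander holds an item outside $D$.

(a) A member of $J$ holding an item of $D$ could trade with a bystander holding an item outside $D$. A bystander holding an item of $A$ could trade with an applicant holding an item of $D$.

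(b) If $P_i(A\cup B)=1$ for all $i\in I$, then $P_I(A)\ge s-|B|=h$. Conversely, suppose that $P_I(A)\ge h$ and that some $i\in I$ holds an item $g\in C\cup D$. Then $P_I(B)<s-h=|B|$, so some agent $u\notin I$ holds an item $b\in B$. Agent $i$ prefers $b$ to $g$. If $u$ is a bystander or $g\in C$, then $u$ prefers $g$ to $b$, and we have a trade.

So assume that $u\in J$ and $g\in D$. Then some bystander $z$ holds an item $g'\notin D$. If $g'\in A\cup B$, agents $i$ and $z$ can trade. If $g'\in C$, there is a trade in which $i$ takes $b$, $u$ takes $g'$, and $z$ takes $g$. Each case contradicts OE.

(c) By (a) and (b), no applicant holds an item of $D$. Hence the bystanders receive all of $D$ and nothing else. Giving each bystander her favorite item, and changing nothing else, is feasible and weakly improves everyone. By OE this assignment is $P$ itself.
\end{proof}

Now fix a rule satisfying OE, SEF, and top-MON, and fix the profile $\Pi(I,J,k,R)$. We say that a random priority is \emph{favorable} if the output $P$ of the rule on it has $P_I(A)\ge h$.

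\begin{lemma}
\label{lem:relay}
\begin{enumerate}
\item[(a)] Let $\Sigma$ be favorable and let $\Sigma'$ promote $z_t$ relative to $\Sigma$. If every agent in $I\cup\{z_1,\dots,z_{t-1}\}$ dominates $z_t$ under $\Sigma'$, then $\Sigma'$ is favorable.
\item[(b)] If every member of $J$ dominates every member of $I$ under $\Sigma$, then $\Sigma$ is not favorable.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $P'$ be the output on $\Sigma'$. Lemma~\ref{lem:structure}(c) and top-MON give $P'_{z_t}(d_t)=1$. The set $D_t=\{d_1,\dots,d_t\}$ is a top set of $z_r$ for each $r\le t$. By SEF, $P'_{z_r}(D_t)=1$ for all $r\le t$, so these $t$ bystanders exhaust $D_t$.

For $i\in I$, the set $A\cup B\cup D_t$ is a top set, so SEF gives $P'_i(A\cup B\cup D_t)\ge P'_{z_t}(d_t)=1$. Since $i$ gets none of $D_t$, we have $P'_i(A\cup B)=1$. Lemma~\ref{lem:structure}(b) shows that $\Sigma'$ is favorable.

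(b) The set $A$ is a top set of every $j\in J$, so SEF gives $P_j(A)\ge\max_{i\in I}P_i(A)\ge P_I(A)/s$. Therefore $k\ge P_I(A)+P_J(A)\ge (L/s)P_I(A)$, and $P_I(A)\le ks/L<h$.
\end{proof}

Part (a) loses nothing, so it can be applied any number of times.

\subsection{A Noisy Priority Can Be Worth at Most One Item}

\begin{theorem}
\label{thm:one}
Let $\gamma>0$ and $R\ge2\lceil 2L/\gamma\rceil$, and consider the profile $\Pi(I,J,k,R)$. Let $\Lambda$ be any random priority over the $L$ applicants under which each applicant is first with probability at least $\gamma$ and last with probability at least $\gamma$. Let $\Sigma$ rank the applicants according to $\Lambda$, followed by the bystanders in an independent uniformly random order. Then the output $P$ on $\Sigma$ of any rule satisfying OE, SEF, and top-MON has
\[
P_I(A)<\left\lfloor\frac{k|I|}{L}\right\rfloor+1.
\]
\end{theorem}

\begin{proof}
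We must show that $\Sigma$ is not favorable. We construct a priority $\Sigma^*$ that is not favorable, and then reach it from $\Sigma$ by promotions of the kind covered by Lemma~\ref{lem:relay}(a). Put $\eta=\gamma/2$ and $K=\lceil L/\eta\rceil$, so that $R\ge2K$ and $L/K\le\eta$. Since $L\ge2$, we have $\gamma\le\frac12$ and thus $1-2\eta\ge\frac12$.

\medskip\noindent\emph{Step 1: the priority $\Sigma^*$.}
Draw $\tau\sim\Lambda$. Using additional randomness, choose the following events:
\begin{itemize}
\item for each $j\in J$, an event $H_j\subseteq\{\tau(j)=1\}$ of probability $2\eta$;
\item for each $i\in I$, events $H_i\subseteq\{\tau(i)=1\}$ and $T_i\subseteq\{\tau(i)=L\}$, each of probability $\eta$.
\end{itemize}
Set $T_j=\emptyset$ for $j\in J$. Independently of all this, draw $Y$ uniformly from $[K]$. Place applicant $u$ in position $1$ on $H_u$, in position $K+L$ on $T_u$, and in position $Y+\tau(u)$ otherwise. These positions are distinct and preserve the order $\tau$. Fill the remaining positions with the bystanders in uniformly random order. Let $\Sigma^*$ be the resulting random priority, with rank distribution functions $F^*_u$.

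Let $G(y)=\Pr[Y\le y]$. For $i\in I$, $j\in J$, and $1\le p<K+L$,
\begin{gather}
F^*_j(p)\ge 2\eta+(1-2\eta)G(p-L),\label{eq:J}\\
\eta+(1-2\eta)G(p-L)\le F^*_i(p)\le\eta+(1-2\eta)G(p).\label{eq:I}
\end{gather}
As $G(p)-G(p-L)\le L/K\le\eta$, these bounds give $F^*_j(p)\ge F^*_i(p)$. For $p\ge K+L$ both values are $1$. So every member of $J$ dominates every member of $I$, and $\Sigma^*$ is not favorable by Lemma~\ref{lem:relay}(b).

\medskip\noindent\emph{Step 2: $I$ dominates the bystanders with a margin.}
We claim that, for every $i\in I$, every bystander $z$, and $1\le p<n$,
\begin{equation}
\label{eq:margin}
F_i(p)-F_z(p)\ge\frac1R\qquad\text{and}\qquad F^*_i(p)-F^*_z(p)\ge\frac1R.
\end{equation}
Note that $1/R\le 1/(2K)\le\eta/2$. Under both priorities, position $n$ is occupied by a uniformly random bystander, so $F_z(p)$ and $F^*_z(p)$ are at most $1-1/R$. This proves the first inequality for $p\ge L$, where $F_i(p)=1$, and the second for $p\ge K+L$, where $F_i^*(p)=1$.

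For $p<L$, we have $F_i(p)\ge2\eta$ and $F_z(p)=0$. For $p<K+L$, symmetry among the bystanders gives $F^*_z(p)\le p/R\le p/(2K)$, while \eqref{eq:I} gives
\[
F^*_i(p)\ge\eta+\frac{p-L}{2K}\ge\frac\eta2+\frac p{2K}.
\]
This proves \eqref{eq:margin}.

\medskip\noindent\emph{Step 3: a path of promotions.}
For $0\le t\le R$, define a random priority $\Theta_t$ as follows. Draw a ranking from $\Sigma^*$ and an independent uniformly random order $\rho$ of the bystanders. Remove $z_{t+1},\dots,z_R$ from the ranking and append them at the bottom in the order $\rho$. Then $\Theta_0=\Sigma$ and $\Theta_R=\Sigma^*$. By symmetry, $z_1,\dots,z_t$ have the same rank distribution under $\Theta_t$.

If we use the same draws for $\Theta_{t-1}$ and $\Theta_t$, the two rankings order all agents other than $z_t$ identically. The position of $z_t$ is at least $L+t$ in the former and at most $L+t$ in the latter. So $\Theta_t$ promotes $z_t$ relative to $\Theta_{t-1}$.

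The members of $I$ need not dominate $z_t$ under $\Theta_t$, so we make these promotions on a small part of the probability mass at a time. For $0\le r,t\le R$, define the mixture
\[
\Sigma_{r,t}=\frac{r\,\Sigma^*+\Theta_t+(R-r)\,\Sigma}{R+1}.
\]
Then $\Sigma_{0,0}=\Sigma$, $\Sigma_{r,R}=\Sigma_{r+1,0}$ for $r<R$, and $\Sigma_{R,R}=\Sigma^*$. For $t\ge1$, the priority $\Sigma_{r,t}$ promotes $z_t$ relative to $\Sigma_{r,t-1}$.

Under $\Sigma_{r,t}$, the bystanders $z_1,\dots,z_t$ have the same rank distribution, since they do in each component of the mixture. For $i\in I$ and $p<n$, \eqref{eq:margin} shows that under $\Sigma_{r,t}$,
\[
\Pr[\sigma(i)\le p]-\Pr[\sigma(z_t)\le p]\ge\frac{R\cdot\frac1R-1}{R+1}=0.
\]
Hence Lemma~\ref{lem:relay}(a) applies at every step. If $\Sigma$ were favorable, then $\Sigma^*$ would be favorable too, contrary to Step 1.
\end{proof}

The hypothesis on $\Lambda$ holds for some $\gamma>0$ whenever $\Lambda$ has full support. As an illustration, let $100$ applicants with distinct scores compete for $10$ seats, and let $\Lambda$ arise from adding independent Gaussian noise to the scores. Let $I$ be the ten highest scorers. As the noise shrinks, RSD gives them nearly all ten seats. Yet for every positive noise level, once there are enough bystanders, a rule satisfying OE, SEF, and top-MON gives them fewer than two seats in expectation on this profile.

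\subsection{A Tight Bound for Approximate Proportionality}

Since $\gamma\le1/L$, Theorem~\ref{thm:one} uses $\Omega(L^2)$ bystanders. For a particular priority a linear number suffices, and this yields a tight bound in terms of $n$.

\begin{theorem}
\label{thm:cyclic}
Let $k\ge2$, $s\ge1$, and $n\ge ks+1$ be integers. There is an instance with $n$ agents whose random priority equals $(1,2,\dots,n)$ with probability $1-ks/n$, and on which every rule satisfying OE, SEF, and top-MON gives agent $1$ one of her top $k$ items with probability less than $2/(s+1)$.
\end{theorem}

\begin{proof}
Let $L=ks+1$, $I=\{1,\dots,s\}$, and $J=\{s+1,\dots,L\}$. Use the profile $\Pi(I,J,k,n-L)$, with agent $L+r$ as the bystander $z_r$. Here $h=1$.

For $L\le t\le n$, define $\Sigma_t$ by drawing $r$ uniformly from $[n]$ and using the ranking
\[
\begin{cases}
(r,r+1,\dots,t,\ 1,\dots,r-1,\ t+1,\dots,n)&\text{if }r\le t,\\
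(1,2,\dots,n)&\text{if }r>t.
\end{cases}
\]
The instance has priority $\Sigma_L$. This is $(1,\dots,n)$ unless $2\le r\le L$, an event of probability $ks/n$.

Using the same $r$ in both priorities shows that $\Sigma_t$ promotes agent $t$ relative to $\Sigma_{t-1}$. Under $\Sigma_t$, conditioned on $r\le t$, each agent in $[t]$ has a uniformly random position in $[t]$. Conditioned on $r>t$, each agent $u$ has position $u$. Hence
\begin{equation}
\label{eq:dom}
u\text{ dominates }v\text{ under }\Sigma_t\text{ whenever }u<v\le t.
\end{equation}
By Lemma~\ref{lem:relay}(a), if $\Sigma_L$ were favorable then so would be $\Sigma_{L+1},\dots,\Sigma_n$. But all agents have the same rank distribution under $\Sigma_n$, so $\Sigma_n$ is not favorable by Lemma~\ref{lem:relay}(b). Therefore the output $P$ on $\Sigma_L$ has $P_I(A)<1$.

By Lemma~\ref{lem:structure}(a), the rest of $A$ goes to $J$, so $P_J(A)>k-1$. Since $|J|=(k-1)s+1$, some $j\in J$ has $P_j(A)>\frac{k-1}{(k-1)s+1}$. By \eqref{eq:dom} and SEF, each of the agents $2,\dots,s$ gets at least as much of $A$ as $j$ does. Thus
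\[
P_1(A)<1-\frac{(s-1)(k-1)}{(k-1)s+1}=\frac{k}{(k-1)s+1}\le\frac2{s+1},
\]
where the last inequality is equivalent to $(k-2)(s-1)\ge0$.
\end{proof}

\begin{corollary}
\label{cor:tight}
Let $n\ge4$. A rule for $n$ agents that satisfies OE, SEF, top-MON, and $\alpha$-PROP has $\alpha<16/n$. PS satisfies OE, SEF, MON, and $\frac1n$-PROP.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:cyclic} with $k=2$ and $s=\lfloor n/4\rfloor$. Then $F_1(2)\ge\frac12$, so $\alpha/2<2/(s+1)<8/n$.

The output $P$ of PS satisfies OE, and it has $P_i(U)\ge P_j(U)$ for all agents $i,j$ and all top sets $U$ of $i$~\cite{BM01}. This implies SEF. Summing over $j$ gives $P_i(U)\ge|U|/n\ge F_i(|U|)/n$. Finally, PS does not depend on the priority, so it satisfies MON.
\end{proof}

By contrast, UTE achieves $\alpha=1$ with OE and SEF. So adding monotonicity to these two properties costs a factor of $\Theta(n)$ in proportionality.

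\subsection{The Harm Under Exact Proportionality}

One might hope to keep PROP and accept small violations of monotonicity, or to keep PROP and give up efficiency. The next theorem rules out both.

\begin{theorem}
\label{thm:harm}
For all integers $q,K\ge2$, there are a preference profile with $n=qK+1$ agents, an agent $x$ with favorite item $c$, and random priorities $\Sigma$ and $\Sigma'$ with the following properties. The priority $\Sigma'$ is obtained from $\Sigma$ by moving $x$ to first place on an event of probability $1/q$. Any assignments $P$ and $P'$ satisfying SEF and PROP under $\Sigma$ and $\Sigma'$, respectively, have
\[
P_x(c)=1\qquad\text{and}\qquad P'_x(c)\le\frac1q+\Bigl(1-\frac1q\Bigr)^K.
\]
\end{theorem}

Taking $q=K=2$ shows that SEF, PROP, and top-MON are incompatible for five agents. Taking $K=\lceil q\ln q\rceil$ gives $P'_x(c)\le2/q$. The term $1/q$ cannot be lowered, since PROP guarantees $x$ that much of $c$ under $\Sigma'$.

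\begin{proof}
The agents are $x$ and the pairs $(r,k)$ with $r\in[q]$ and $k\in[K]$. The items are $a_1,\dots,a_K$, the item $c$, and $(q-1)K$ further items that everyone ranks below these. The preferences begin as follows:
\begin{align*}
x:&\quad c\succ a_1\succ\dots\succ a_K,\\
(1,k):&\quad a_1\succ\dots\succ a_k\succ c\succ a_{k+1}\succ\dots\succ a_K,\\
(r,k),\ r\ge2:&\quad a_1\succ\dots\succ a_K\succ c.
\end{align*}
To sample from $\Sigma$, draw $r$ uniformly from $[q]$. The ranking begins with $(r,1),\dots,(r,K),x$ and continues with the other agents in uniformly random order. The priority $\Sigma'$ is the same, except that $x$ moves to first place when $r=1$. Write $A_k=\{a_1,\dots,a_k\}$.

Under $\Sigma$, agent $(r,k)$ is in position $k$ with probability $1/q$, so PROP gives her at least $1/q$ of $A_k$. These $qK$ agents therefore exhaust $A_K$. Agent $x$ is always in position $K+1$, so PROP gives $P_x(A_K\cup\{c\})=1$. Hence $P_x(c)=1$.

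Now consider $\Sigma'$, and let $y_\ell=P'_{(1,\ell)}(c)$. Agent $(1,\ell)$ is in position $\ell+1$ with probability $1/q$, and her top $\ell+1$ items are $A_\ell\cup\{c\}$. So PROP gives
\[
P'_{(1,\ell)}(A_\ell)\ge\frac1q-y_\ell,\qquad P'_{(r,\ell)}(A_\ell)\ge\frac1q\quad(r\ge2).
\]
Fix $1\le k<K$. By these bounds, the agents $(r,\ell)$ with $r\in[q]$ and $\ell\le k$ together get at least $k-\sum_{\ell\le k}y_\ell$ of $A_k$.

For $r\ge2$, the agents $(r,k+1)$ and $(1,k)$ have the same rank distribution under $\Sigma'$. Each is in position $k+1$ with probability $1/q$, and is otherwise uniform on $\{K+2,\dots,n\}$. Since $A_k$ is a top set of $(r,k+1)$, SEF gives her at least $1/q-y_k$ of $A_k$. There are only $k$ items in $A_k$, so
\[
(q-1)\Bigl(\frac1q-y_k\Bigr)\le\sum_{\ell\le k}y_\ell.
\]
With $w_k=1-\frac1q-\sum_{\ell\le k}y_\ell$, this reads $w_k\le(q-1)y_k=(q-1)(w_{k-1}-w_k)$. Equivalently, $w_k\le(1-\frac1q)w_{k-1}$. As $w_0=1-\frac1q$, we conclude that
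\[
P'_x(c)\le1-\sum_{\ell<K}y_\ell=\frac1q+w_{K-1}\le\frac1q+\Bigl(1-\frac1q\Bigr)^K.\qedhere
\]
\end{proof}

\section{A Monotone Algorithm}
\label{sec:algorithm}

Theorem~\ref{thm:one} does not apply when one applicant precedes another with certainty. We now show that such comparisons can be fully respected.

\subsection{Best-Rank Eating Algorithm}

The \emph{best rank} of agent $i$ is $b_i=\min\{p:F_i(p)>0\}$, the best position she has in any ranking in the support of $\Sigma$. We treat each item as one unit of a divisible good. An agent \emph{eats} by consuming her favorite unexhausted item at unit speed, and $P_i(g)$ is the amount of $g$ that agent $i$ consumes. Like CE, Algorithm~\ref{alg:bre} runs PS on one layer of agents after another. It differs in how the layers are chosen.

\begin{algorithm}[htbp]
\SetAlgoLined
Compute the best rank $b_i$ of every agent $i$\;
\For{$p=1,\dots,n$}{
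During the time interval $[p-1,p]$, called phase $p$, all agents with $b_i=p$ eat simultaneously\;
}
\caption{Best-Rank Eating (BRE)}
\label{alg:bre}
\end{algorithm}

\paragraph{Analysis.} The total supply equals the total demand, so an agent who is eating always finds an unexhausted item. We use the following standard fact about eating, and include its proof for completeness.

\begin{lemma}
\label{lem:compare}
Two eating processes start from the same supplies. A set $N$ of agents eats in the first, and a subset $N'\subseteq N$ eats in the second. Then at every time, each item has at most as much left in the first process as in the second.
\end{lemma}

\begin{proof}
Split time at the finitely many moments when an item runs out in either process, and suppose the claim holds at the start of a piece. It continues to hold for items exhausted in the first process. Let $g$ be available in the first process. All items available there are also available in the second, so any agent who eats $g$ in the second process also eats it in the first. Thus $g$ is consumed at least as fast in the first process throughout the piece.
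\end{proof}

\begin{theorem}
\label{thm:bre}
BRE satisfies OE, SEF, 1-LEF, and MON. It uses $O(n^2+n|\Sigma|)$ arithmetic operations, where $|\Sigma|$ is the size of the support of $\Sigma$.
\end{theorem}

\begin{proof}
By Theorem 1 of~\cite{BM01}, a process in which every agent eats one unit in total, at arbitrary time-varying speeds and always from her favorite unexhausted item, yields an OE assignment. BRE is such a process.

For SEF, suppose that $i$ dominates $j$, so that $b_i\le b_j$. Let $U$ be a top set of $i$, and let $t_U$ be the time at which all of $U$ is exhausted. Agent $i$ eats from $U$ throughout the part of her phase that precedes $t_U$. Agent $j$ can eat from $U$ only in the part of her own phase that precedes $t_U$, which is no longer. Hence $P_i(U)\ge P_j(U)$.

For 1-LEF, suppose that $i$ precedes $j$ in every ranking in the support. A ranking in which $j$ attains her best rank shows that $b_i<b_j$. Every item that $j$ holds was therefore available throughout the phase of $i$. So $i$ weakly prefers each item she holds to each item that $j$ holds. A matching gives them different items, so $f(i)\succ_if(j)$ with probability one in every lottery inducing $P$.

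For MON, let $\Sigma'$ promote $x$ relative to $\Sigma$. Use primes for quantities under $\Sigma'$, and let $\beta=b'_x$. Each coupled pair of rankings has $\sigma'(x)\le\sigma(x)$ and $\sigma'(j)\ge\sigma(j)$ for $j\ne x$. Hence $\beta\le b_x$, and $b'_j\ge b_j$ for $j\ne x$. Moreover $\sigma'(x)\ge\beta$, so $\sigma$ and $\sigma'$ agree on their first $\beta-1$ positions. It follows that phases $1,\dots,\beta-1$ have the same agents in both runs, and that both runs enter phase $\beta$ with the same supplies. Let
\[
N=\{j\ne x:b_j=\beta\},\qquad N'=\{j\ne x:b'_j=\beta\}.
\]
An agent $j\in N'$ has $b_j\le\beta$ and belongs to no earlier phase. So $N'\subseteq N$.

Let $U$ be a top set of $x$ and put $\theta=P'_x(U)$. We must show that $P_x(U)\le\theta$, and may assume that $\theta<1$. Then $U$ is exhausted by time $t=\beta-1+\theta$ in the run on $\Sigma'$. There are two cases.

If $b_x=\beta$, then phase $\beta$ has the agents $N\cup\{x\}\supseteq N'\cup\{x\}$ in the run on $\Sigma$. By Lemma~\ref{lem:compare}, $U$ is exhausted by time $t$ in that run too, so $P_x(U)\le\theta$.

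If $b_x>\beta$, consider an auxiliary version of phase $\beta$ in which only $N'$ eats, and compare it at time $t$ with the run on $\Sigma'$. By Lemma~\ref{lem:compare} it has at least as much left of every item, and in total it has exactly $\theta$ more left. So it has at most $\theta$ of $U$ left. Since $N\supseteq N'$, Lemma~\ref{lem:compare} shows that the run on $\Sigma$ also has at most $\theta$ of $U$ left at time $t$. Agent $x$ has not yet started eating in that run, so $P_x(U)\le\theta$.

For the running time, one pass over the support gives the best ranks. The eating process changes only when a phase ends or an item runs out. There are at most $2n$ such events, and updating the supplies takes $O(n)$ operations for each. Scanning the preference lists takes $O(n^2)$ operations in total.
\end{proof}

On the instances of Theorem~\ref{thm:one}, all applicants have best rank $1$, and BRE gives $I$ exactly $k|I|/L$ of $A$. On these instances, no rule satisfying OE, SEF, and top-MON gives $I$ even one full item of $A$ more than BRE does.

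\subsection{Achievable Combinations}

\begin{corollary}
\label{cor:class}
Let $\mathcal S$ be a subset of $\{$OE, SEF, LEF, 1-LEF, PROP$\}$ other than $\{$OE, PROP$\}$. There is a rule, defined for all $n$, that satisfies MON and every property in $\mathcal S$ if and only if $\mathcal S$ is contained in $\{$OE, SEF, 1-LEF$\}$ or in $\{$LEF, 1-LEF, PROP$\}$.
\end{corollary}

\begin{proof}
BRE achieves the first triple. RSD achieves the second~\cite{SWZFM23} and satisfies MON. A set contained in neither triple includes LEF or PROP, and also includes OE or SEF. Theorems 1 and 2 of~\cite{SWZFM23} show that no rule satisfies LEF with OE, or LEF with SEF. Theorem~\ref{thm:harm} excludes PROP with SEF. The only remaining set other than $\{$OE, PROP$\}$ is $\{$OE, 1-LEF, PROP$\}$, which no rule satisfies by Lemma 1 of~\cite{SWZFM23}.
\end{proof}

\section{Conclusion}

A monotone rule satisfying OE and SEF can respect every priority comparison that holds with certainty, but it can be forced to disregard comparisons that are only very likely. Three questions remain. First, we have not determined whether OE, PROP, and MON are compatible once SEF is dropped. Second, Theorem~\ref{thm:one} constrains the outcome at priorities generated by independent scores, but its proof passes through correlated priorities. Can a rule do better if its guarantees are required only for independent scores? Finally, Theorem~\ref{thm:harm} assumes exact PROP, and Corollary~\ref{cor:tight} assumes exact top-MON. What is the best approximation of PROP under OE and SEF when a promotion may cost an agent probability $\delta$ on each top set?

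\begin{thebibliography}{10}

\bibitem{A18}
M.~O. Afacan.
\newblock The object allocation problem with random priorities.
\newblock {\em Games and Economic Behavior}, 110:71--89, 2018.

\bibitem{BS99}
M.~Balinski and T.~S\"onmez.
\newblock A tale of two mechanisms: Student placement.
\newblock {\em Journal of Economic Theory}, 84(1):73--94, 1999.

\bibitem{BM01}
A.~Bogomolnaia and H.~Moulin.
\newblock A new solution to the random assignment problem.
\newblock {\em Journal of Economic Theory}, 100(2):295--328, 2001.

\bibitem{H24}
X.~Han.
\newblock A theory of fair random allocation under priorities.
\newblock {\em Theoretical Economics}, 19(3):1185--1221, 2024.

\bibitem{KSSY26}
Y.~Kawase, W.~Suksompong, H.~Sumita, and Y.~Yokoi.
\newblock Decomposition envy-freeness in random assignment.
\newblock arXiv:2604.16973, 2026.

\bibitem{K12}
F.~Kojima.
\newblock School choice: Impossibilities for affirmative action.
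\newblock {\em Games and Economic Behavior}, 75(2):685--693, 2012.

\bibitem{LHL26}
K.~Li, Y.~He, and Q.~Li.
\newblock Envy-free decompositions of random assignments: Settling four agents, and what lies beyond.
\newblock arXiv:2609.35192, 2026.

\bibitem{SWZFM23}
Z.~Shen, Z.~Wang, X.~Zhu, B.~Fain, and K.~Munagala.
\newblock Fairness in the assignment problem with uncertain priorities.
\newblock In {\em Proceedings of AAMAS}, 2023. Result numbers refer to arXiv:2301.13804.

\bibitem{SKJ21}
A.~Singh, D.~Kempe, and T.~Joachims.
\newblock Fairness in ranking under uncertainty.
\newblock In {\em Advances in Neural Information Processing Systems}, volume~34, pages 11896--11908, 2021.

\bibitem{T87}
T.~N. Tideman.
\newblock Independence of clones as a criterion for voting rules.
\newblock {\em Social Choice and Welfare}, 4(3):185--206, 1987.

\end{thebibliography}

\end{document}
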